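# A Short Proof that Neural Folding Architectures Simulate Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Küchler proved that folding architectures with one or two layers and a general sigmoid transfer function simulate every deterministic bottom-up tree automaton. We give a shorter proof, for the same architectures and transfer functions. We regard the states as real numbers and interpolate the whole transition table by one sigmoid layer followed by an affine map. For a one-layered folding part, this affine map is absorbed into the feedback weights. The network then reproduces the run of the automaton exactly. The proof needs no Boolean gates, no split-state automaton and no bound on the propagation of errors.

**Keywords** Recursive Neural Networks, Tree Automata, Computational Power, Interpolation.

## 1 Introduction

### 1.1 Motivation

A *folding architecture* (FA) evaluates a labeled tree by applying the same feedforward network at every node, from the leaves upwards. The main result of Küchler [7] is that very shallow networks of this kind simulate all *deterministic bottom-up tree automata* (DTA), on trees of unbounded depth.

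The usual proof [2, 7] has three stages:

1. If only one first-order layer is available, the automaton is replaced by an equivalent one with split states.
2. The transitions are written as a circuit of Boolean or threshold gates.
3. The gates are replaced by sigmoid neurons, and a tolerance and a gain are calibrated so that errors do not accumulate.

We replace all three stages by one system of linear equations.

### 1.2 Preview

Sections 2–4 contain the definitions. Section 5 proves the only lemma we need, a classical interpolation fact. Section 6 shows that each of the following architectures simulates every DTA, for every general sigmoid:

▷ two first-order folding layers, with or without a separate output unit (Theorem 4 and Corollary 1 of [7]);

▷ one higher-order folding layer and no transformation part (Theorem 5 of [7]);

▷ one first-order folding layer and one output unit (Theorem 8 of [7]).

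Together these statements form the main result of [7]. Section 7 compares network sizes, and Section 8 compares the proof with earlier ones. No cited result is used in any proof.

## 2 Preliminaries

As in [7], a *general sigmoid* is a continuous function $\sigma:\mathbb R\to\,]\mu^-,\mu^+[$ that tends to $\mu^-$ at $-\infty$ and to $\mu^+$ at $+\infty$, where $\mu^-<\mu^+$ are real. It need not be monotone. By the intermediate value theorem, it attains every value in $]\mu^-,\mu^+[$. We fix such a $\sigma$ and apply it to vectors componentwise.

Fix any $\varepsilon$ with $0<\varepsilon<(\mu^+-\mu^-)/2$. A number is *high* if it exceeds $\mu^+-\varepsilon$, and *low* if it is less than $\mu^-+\varepsilon$.

Let $\Sigma$ be a ranked alphabet of $n$ symbols whose ranks are at most $k$, where $k\ge1$. We fill missing child positions with the empty tree $\Lambda$. Every nonempty tree then has the form $a(t_1,\dots,t_k)$ with $a\in\Sigma$.

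## 3 Tree Automata

**Definition 1 (DTA)** A DTA consists of a set $Q$ of $m\ge2$ states, a state $q_0$, a set $F\subseteq Q$ of final states and a table $\delta:\Sigma\times Q^k\to Q$. Its run is given by

$$\tilde\delta(\Lambda)=q_0,\qquad \tilde\delta\big(a(t_1,\dots,t_k)\big)=\delta\big(a,\tilde\delta(t_1),\dots,\tilde\delta(t_k)\big).$$

It accepts $t$ if $\tilde\delta(t)\in F$. We write $N=nm^k$ for the number of table entries.

**Remarks** Every DTA in the sense of [7] takes this form after two routine conventions, both also used there. A new state $q_0$ stands for missing children, and unspecified transitions, if any, lead to a nonfinal sink $\perp$.

## 4 Folding Architecture

### 4.1 The Static View

A *first-order layer* with $p$ units is a map $\sigma\circ A$, where $A$ is an affine map into $\mathbb R^p$. A *higher-order layer* with $p$ units is a map $\sigma(\theta+W(y,x_1,\dots,x_k))$, where $\theta\in\mathbb R^p$ and $W$ is linear in each of its $k+1$ vector arguments.

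An FA consists of a label coding $c:\Sigma\to\mathbb R^\ell$, a vector $nil\in\mathbb R^d$, a *folding part* $g:\mathbb R^\ell\times(\mathbb R^d)^k\to\mathbb R^d$ and a *transformation part* $h:\mathbb R^d\to\mathbb R$. Both parts are compositions of layers. If there is no transformation part, $h$ just selects one coordinate.

The coding in [7] uses unit vectors. We use the same coding in the higher-order case. In the first-order cases, $c$ may be any injective coding.

### 4.2 Processing Dynamics

Trees are encoded by

$$\tilde g(\Lambda)=nil,\qquad \tilde g\big(a(t_1,\dots,t_k)\big)=g\big(c(a),\tilde g(t_1),\dots,\tilde g(t_k)\big).$$

The FA *simulates* a DTA if $h(\tilde g(t))$ is high for every accepted tree $t$ and low for every other tree.

## 5 Single Layers and Finite Tables

**Lemma 1 (Interpolation)** *Let $f$ be a real function on a set $X$ of $p+1$ points in a Euclidean space. There are a first-order layer $\Phi$ with $p$ units and an affine map $D:\mathbb R^p\to\mathbb R$ such that $D\circ\Phi=f$ on $X$.*

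**Proof** Choose a vector $w$ that is not orthogonal to the difference of any two distinct points of $X$. Number the points and choose thresholds so that

$$w\cdot x_0<\theta_1<w\cdot x_1<\dots<\theta_p<w\cdot x_p.$$

Put $\Phi_i(x)=\sigma\big(H(w\cdot x-\theta_i)\big)$ for $i=1,\dots,p$. The conditions $D(\Phi(x_j))=f(x_j)$ form a square linear system for the $p+1$ coefficients of $D$. Row $j$ of its matrix is $(1,\Phi(x_j))$, which as $H\to+\infty$ tends to

$$(1,\underbrace{\mu^+,\dots,\mu^+}_{j},\underbrace{\mu^-,\dots,\mu^-}_{p-j}),\qquad j=0,\dots,p.$$

Taking differences of consecutive rows makes the limit matrix triangular, with determinant $(\mu^+-\mu^-)^p\ne0$. Hence the system is solvable for every sufficiently large finite $H$. ■

## 6 Correspondences between DTA and FA

Fix a DTA. Since $\sigma$ attains infinitely many high values and infinitely many low values, we may rename the states as *real numbers* so that

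$$\text{the values }\sigma(q)\text{ are distinct, high for }q\in F\text{ and low for }q\in Q\setminus F. \tag{1}$$

It then suffices to produce the output $\sigma(\tilde\delta(t))$.

### 6.1 Two-Layered Folding Part

**Theorem 1** *For every general sigmoid, every DTA is simulated by a first-order FA with two folding layers. The transformation part may be absent, or may consist of one unit.*

**Proof** The $N$ points $(c(a),\sigma(q_1),\dots,\sigma(q_k))$ are distinct by (1). Lemma 1 therefore gives $\Phi$ and $D$ with

$$D\Phi\big(c(a),\sigma(q_1),\dots,\sigma(q_k)\big)=\delta(a,q_1,\dots,q_k).$$

Let $g$ be the layer $\Phi$ followed by the single unit $\sigma\circ D$, and let $nil=\sigma(q_0)$. By induction on $t$, we have $\tilde g(t)=\sigma(\tilde\delta(t))$. So that unit already gives the required output.

If a separate output unit is wanted, take $h(y)=\sigma\big(K(y-\tfrac{\mu^-+\mu^+}{2})\big)$. For large $K$, it maps high numbers to high numbers and low numbers to low numbers. ■

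### 6.2 One-Layered Folding Part

#### 6.2.1 Higher-Order Connections

**Theorem 2** *For every general sigmoid, every DTA is simulated by an FA with one higher-order folding layer and no transformation part.*

**Proof** Choose a basis $(s_q)_{q\in Q}$ of $\mathbb R^m$ inside $]\mu^-,\mu^+[^m$ such that the first coordinate of $s_q$ is high for $q\in F$ and low otherwise. This can be done one vector at a time: the admissible vectors form a nonempty open set, which no proper subspace contains. Write $s_q=\sigma(u_q)$.

A multilinear map can be prescribed freely on tuples of basis vectors, so we may set

$$W\big(c(a),s_{q_1},\dots,s_{q_k}\big)=u_{\delta(a,q_1,\dots,q_k)}.$$

With $g=\sigma\circ W$ and $nil=s_{q_0}$, induction gives $\tilde g(t)=s_{\tilde\delta(t)}$. The first unit is the output. ■

#### 6.2.2 First-Order Connections

This is the case for which [7] constructs a split-state automaton.

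**Theorem 3** *For every general sigmoid, every DTA is simulated by a first-order FA with one folding layer and one unit as transformation part.*

**Proof** Apply Lemma 1 to the $N$ points $(c(a),q_1,\dots,q_k)$ and any one further point $x_*$. This gives $\Phi$ and $D$ with

$$D\Phi\big(c(a),q_1,\dots,q_k\big)=\delta(a,q_1,\dots,q_k),\qquad D\Phi(x_*)=q_0.$$

Define

$$g(y,v_1,\dots,v_k)=\Phi(y,Dv_1,\dots,Dv_k),\qquad nil=\Phi(x_*),\qquad h=\sigma\circ D.$$

A composition of affine maps is affine, so $g$ is a *single* first-order layer.

We claim that $D\tilde g(t)=\tilde\delta(t)$ for all $t$. This holds for $\Lambda$. For $t=a(t_1,\dots,t_k)$, induction gives

$$D\tilde g(t)=D\Phi\big(c(a),D\tilde g(t_1),\dots,D\tilde g(t_k)\big)=\delta\big(a,\tilde\delta(t_1),\dots,\tilde\delta(t_k)\big)=\tilde\delta(t).$$

Thus $h(\tilde g(t))=\sigma(\tilde\delta(t))$. ■

This completes the proof of the main result.

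**Remarks** Several vectors may represent the same state in Theorem 3. For monotone sigmoids this is unavoidable in general [7, Theorem 7]. The proof never has to keep track of these vectors, because the network reads them only through $D$.

The proof of Theorem 3 uses neither the continuity of $\sigma$ nor the distinctness of the values $\sigma(q)$. It therefore applies to every function with limits $\mu^-<\mu^+$, including the threshold function.

## 7 Bounds on the Node Complexity

The simulation theorems of [7] assert no size bounds, but that report also counts the resources of its constructions. For a completely specified table, the neuron counts compare as follows.

| Architecture | Construction of [7] | This paper |
|---|---|---|
| two first-order layers | $N+m+1$ | $N$ |
| two first-order layers and an output unit | $N+m+1$ | $N+1$ |
| one higher-order layer | $m+1$ | $m$ |
| one first-order layer, not counting the output unit | $N+1$ | $N$ |

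With scalar label codes in the first-order cases, Theorems 1, 2 and 3 use $O(kN)$, $O(mN)$ and $O(kN^2)$ weights respectively. These counts are within the bounds of [7] for fully connected layers. In the last two cases, the bounds of [7] on *nonzero* weights are smaller than ours by a factor $m$.

If only $n_R$ transitions are specified, the first-order networks of [7] have $O(n_R)$ neurons. Our construction recovers this refinement if we give up exactness. This is the only place where we use a tolerance.

**Proposition 1** *If at most $n_R$ entries of $\delta$ differ from $\perp$, then Theorems 1 and 3 hold with at most $2n_R+2$ units in the first layer.*

**Proof** In Lemma 1, replace $D$ by the solution of the limit system,

$$D(v)=f(x_0)+\sum_{i=1}^p\big(f(x_i)-f(x_{i-1})\big)\frac{v_i-\mu^-}{\mu^+-\mu^-}.$$

In both applications, $f$ differs from $\perp$ at no more than $n_R+1$ points. So at most $2n_R+2$ units have a nonzero coefficient, and the others may be deleted.

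Choose $\rho>0$ small enough for two conditions to hold. First, the closed maximum-norm ball $B_j$ of radius $\rho$ about each $x_j$ meets no hyperplane $w\cdot x=\theta_i$. Second, for $|e|\le\rho$, both $\sigma(q)+e$ and $\sigma(q+e)$ are high if $q\in F$ and low if $q\in Q\setminus F$.

As $H\to+\infty$, the function $D\Phi$ tends to $f(x_j)$ uniformly on $B_j$. Fix $H$ so large that, on every $B_j$,

$$|D\Phi-f(x_j)|\le\rho\quad\text{and}\quad|\sigma(D\Phi)-\sigma(f(x_j))|\le\rho.$$

The inductions of Theorems 1 and 3 now give $|\tilde g(t)-\sigma(\tilde\delta(t))|\le\rho$ and $|D\tilde g(t)-\tilde\delta(t)|\le\rho$ respectively. By the second condition on $\rho$, the outputs are correct. ■

## 8 Related Work

Simulating word automata by threshold units goes back to Minsky [8], and Goudreau et al. [4] explained the role of state splitting. Sperduti [13] and Küchler [7] carried this approach over to trees. The simplest earlier treatment of sigmoid networks on trees known to us is that of Carrasco and Forcada [2]. They realize the automaton by discrete units and pass to sigmoids using the stable simulation theorem of Šíma [11], which rescales the weights and adjusts the biases. A self-contained proof along that route must verify both the discrete network and the stability of its analog copy. Section 6 needs neither step.

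Exact representations have been used for word automata. Alquézar and Sanfeliu [1] express the transitions as a linear system for the weights, using split states in the first-order case. Our proof of Theorem 2 follows the spirit of their second-order construction.

The closest precursor of Theorem 3 is the work of Siegelmann [10] on word automata and transfer functions with two different limits. As we recall her argument, it interpolates a single threshold gate exactly by a few neurons and substitutes this gadget into a network of Minsky's type. The idea of avoiding errors through interpolation is therefore not ours. Our simplification is to interpolate the entire table at once, with the states as scalars, so that there is no gate network to build or verify.

Lemma 1 is classical; see Sontag [12] and Sartori and Antsaklis [9] for results of this kind. Absorbing an affine read-out into recurrent weights is also a standard device in the approximation theory of recurrent and folding networks [3, 6]. Smaller networks with more folding layers are constructed by Gori, Küchler and Sperduti [5].

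## 9 Conclusions

The first-order simulation theorems of [7] follow from one triangular determinant and the fact that affine maps compose. The higher-order theorem follows from a choice of basis. All three hold for every general sigmoid, with finite weights and on trees of any depth.

Like the theorems they reprove, these results assume exact real arithmetic. Robustness against noise is a separate statement [7, Theorem 15], which we have not addressed.
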